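# An inexact operator splitting method with optimal maximum-norm residual for monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Splitting methods for monotone variational inequalities are analysed in the Euclidean norm, where the best dimension-free residual after $N$ evaluations has order $1/N$. Li and Bnouhachem [J. Glob. Optim. **41**, 417–426 (2008)] stop their method by a test in the maximum norm. We prove that this test is cheaper by a power of the accuracy. For a solvable problem with a continuous monotone mapping on any closed convex set, $O(\varepsilon^{-2/3})$ inexactly solved subproblems suffice. For a Lipschitz monotone mapping and box constraints, $N$ evaluations give a maximum-norm residual $O(N^{-3/2})$, which improves to $O(N^{-5/2})$ for convex minimization. The bounds involve only Euclidean data and contain neither logarithms nor the dimension. For complementarity problems of dimension at least $8(N+1)$, the same output is optimal among deterministic methods, up to an absolute constant, in every symmetric norm. We count evaluations and subproblems, not arithmetic operations.

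**Keywords** Operator splitting method · Stopping criterion · Oracle complexity · Variational inequalities

**Mathematics Subject Classification** 65K15 · 90C25 · 90C33 · 90C60

## 1 Introduction

Consider a nonempty closed convex set $\Omega\subset R^n$ and a continuous monotone mapping $F:R^n\to R^n$. The problem $\mathrm{VI}(\Omega,F)$ asks for $u^*\in\Omega$ with
$$(u-u^*)^TF(u^*)\ge0,\qquad\forall u\in\Omega .$$
For each $\beta>0$, its solutions are the zeros of the natural residual
$$e(u,\beta):=u-P_\Omega[u-\beta F(u)],$$
where $P_\Omega$ is the Euclidean projection.

An iteration of the Douglas–Peaceman–Rachford–Varga (DPRV) method solves the equation
$$\Theta_k(u):=u+\beta F(u)-u^k-\beta F(u^k)+\gamma e(u^k,\beta)=0,\qquad\gamma\in(0,2).$$
He et al. [7] allowed square-summable relative errors in this equation. Li and Bnouhachem [12] required only
$$\|\Theta_k(u^{k+1})\|\le\nu\|e(u^k,\beta)-e(u^{k+1},\beta)\|,\qquad \nu<(2-\gamma)/2.\tag{1}$$
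Their purpose was to save evaluations of $F$, and their experiments count the evaluations spent until
$$\|e(u,\beta)\|_\infty\le\varepsilon ,\tag{2}$$
with $\beta=1$ in the test. How small can this count be made?

For a Euclidean test the answer is known. Let $F$ be $L$-Lipschitz, and let a solution lie within distance $R$ of the starting point. In high dimension, the optimal residual after $N$ evaluations has order $LR/N$ [4,5,13,19,24]. When $F$ is a gradient, it has order $LR/N^2$ [10,18]. These upper bounds also apply to (2), and methods that only combine past values of $F$ linearly cannot improve on them (Remark 2).

Faster rates have recently been obtained under additional structure. For convex minimization, the works [3,14,16,17] exploit a feasible set, such as the $\ell_1$ ball, that is much smaller than the ball of the norm in which regularity is measured. In that setting Loginov et al. [14, Appendix G] also obtain a weak gap $\tilde O(N^{-2})$ for monotone variational inequalities. Karmarkar et al. [8] solve bilinear games with a simplex player in $\tilde O(\varepsilon^{-2/3})$ matrix–vector products. Small gradients in non-Euclidean norms are studied in [20], under smoothness assumptions in the matching geometry.

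In this paper we keep the usual Euclidean assumptions and change only the norm of the test. Below, $C$ denotes absolute constants and $N_\Omega$ is the normal cone.

1. For every $\Omega$ and every continuous monotone $F$, the test (2) can be passed after $C(1+(D/\varepsilon)^{2/3})$ subproblems of DPRV type, each solved to a fixed relative accuracy. Here $D=\|u^0-u^*+\beta[F(u^0)-F(u^*)]\|$ (Corollary 1).

2. If $F$ is $L$-Lipschitz and $\|u^0-u^*\|\le R$, then $N\ge C$ evaluations give $u\in\Omega$ and $v\in F(u)+N_\Omega(u)$ with
$$\|v\|\le CLR\,N^{-\kappa},\qquad\|v\|_\infty\le CLR\,N^{-\kappa-1/2}.\tag{3}$$
In general $\kappa=1$. If $F$ is the gradient of a convex function whose values are available, then $\kappa=2$. When $\Omega$ is a box, possibly unbounded, $e(u,\beta)/\beta$ obeys the same bounds (Theorem 3).

3. For complementarity problems with $n\ge8(N+1)$, this one output is optimal among deterministic methods, up to an absolute constant, in every norm that is invariant under permutations and sign changes (Theorem 4). In particular, the optimal $\ell_p$ residual has order $N^{-\kappa-1/2+1/p}$ for $2\le p\le\infty$.

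4. For an arbitrary prescribed norm $\|\cdot\|_X$, the second bound in (3) can be replaced by $\|v\|_X\le CLR\,N^{-\kappa-1/2}\,\mathbb E\|G\|_X$, where $G$ is a standard Gaussian vector (Theorem 3).

Several ingredients are borrowed. Accumulating regularizers of growing strength comes from [1,10]. The relative error condition is of the type in [22], and its explicit realization is Tseng's step [23]. Termination by a lower model is taken from level methods [11]. Deep cuts are combined with extragradient or accelerated steps in [14,16]. The new ingredient is a sequence of regularizers whose gradients are small in the norm of the test. They are not uniformly strongly convex, and we pay for their flat directions by centre-of-gravity cuts for a suitable log-concave measure.

Throughout, $\mathrm{VI}(\Omega,F)$ is assumed to have a solution $u^*$. The symbol $\|\cdot\|$ denotes the Euclidean norm and $B$ its unit ball. All Lipschitz constants refer to this norm.

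## 2 Preliminaries

We start with the inequality that connects the natural residual with monotone operators.

**Lemma 1** ([12, Lemma 1]) *For $u,u'\in R^n$ and $\beta>0$,*
$$\{u-u'+\beta[F(u)-F(u')]\}^T[e(u,\beta)-e(u',\beta)]\ge\|e(u,\beta)-e(u',\beta)\|^2 .$$

Equivalently, the set
$$T_\beta:=\{(u+\beta F(u)-e(u,\beta),\ e(u,\beta)):u\in R^n\}\tag{4}$$
is the graph of a monotone operator. The point $u^*+\beta F(u^*)$ is one of its zeros.

For a differentiable convex function $\psi$, write $D_\psi(z,x)=\psi(z)-\psi(x)-\nabla\psi(x)^T(z-x)$. If $\psi\ge0$ and $\nabla\psi$ is $\mu$-Lipschitz, we have the standard inequalities
$$\|\nabla\psi(z)-\nabla\psi(x)\|^2\le2\mu D_\psi(z,x),\qquad\|\nabla\psi(z)\|^2\le2\mu\psi(z).\tag{5}$$
If $\ell-\psi$ is a finite convex function and $w$ minimizes $\ell$ on a convex set $Z$, the optimality condition at $w$ gives
$$\ell(z)\ge\ell(w)+D_\psi(z,w),\qquad\forall z\in Z.\tag{6}$$

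**Lemma 2** *Let $S$ be a maximal monotone operator with a zero $z'$. Let $\psi$ be a differentiable convex function with bounded level sets. Then $S+\nabla\psi$ has a zero $z''$ with $\psi(z'')\le\psi(z')$.*

*Proof* For $\lambda>0$, Minty's theorem gives a zero $z_\lambda$ of $S+\nabla\psi+\lambda(\cdot-z')$. Monotonicity of $S$ yields $\nabla\psi(z_\lambda)^T(z'-z_\lambda)\ge0$, so $\psi(z_\lambda)\le\psi(z')$. Hence $z_\lambda$ has a cluster point as $\lambda\downarrow0$. Since the graph of $S$ is closed, this point has the required properties. □

The following scalar function will define both regularizers and measures:
$$\chi(s):=\sqrt{1+s^2}-1 .$$
It is even and convex, with $|\chi'|\le1$ and $\chi''\le1$.

**Lemma 3** *Let $s,t\in R$, $\lambda\ge1$ and $q=\sqrt{1+s^2}$. Then*

1. $\chi(\lambda s)\le\lambda^2\chi(s)$ *and* $\chi(s+t)+\chi(s-t)\le2\chi(s)+2\chi(t)$;
2. $\chi(t/q^2)\le2D_\chi(s+t,s)$ *and* $(\ln q)^2\le\chi(s)$.

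*Proof* The function $x\mapsto\sqrt{1+x}-1$ is concave and vanishes at zero, so it is subadditive on $[0,\infty)$. These properties give part 1.

For part 2, put $P=\sqrt{1+(s+t)^2}$ and $Q=(1+s(s+t))/q$. Then $D_\chi(s+t,s)=P-Q$, $P^2-Q^2=t^2/q^2$ and $|Q|\le P\le q^2+|t|$. Therefore
$$2D_\chi(s+t,s)\ge\frac{t^2}{q^2(q^2+|t|)}\ge\chi(t/q^2),$$
where we used $\chi(x)\le x^2/(1+|x|)$. The last assertion is $\ln(1+x)\le\sqrt x$ at $x=\chi(s)$. □

The next lemma is a case of the correlation inequality for Gaussian mixtures [6]. We include the short argument.

**Lemma 4** *Let $\xi$ have independent coordinates, either all standard Gaussian or all with density proportional to $e^{-\chi}$. For unit vectors $a^1,\dots,a^m$, let*
$$Q=\{\zeta:|(a^j)^T\zeta|\le6,\ j=1,\dots,m\}.$$
*Then $\mathbb P(\xi\in Q)\ge(5/6)^m$.*

*Proof* The function $e^{-\sqrt x}$ is the Laplace transform of a positive measure. Thus in both cases $\xi_i=S_iG_i$, where the $S_i>0$ and the standard Gaussians $G_i$ are all independent.

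Šidák's inequality [21] states that a centred Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Apply it conditionally on $S$. Each factor is nonincreasing in every $S_i$. By Harris' inequality for monotone functions of independent variables,
$$\mathbb P(\xi\in Q)\ge\prod_j\mathbb P(|(a^j)^T\xi|\le6).$$
Since $|s|-1\le\chi(s)\le|s|$, we have $\mathbb E\xi_i^2\le2e<6$ in both cases. Chebyshev's inequality finishes the proof. □

Let $Z\subset R^n$ and $\tau>0$. We say that a probability measure $\pi$ with a log-concave density has *order $\Lambda$ for $(Z,\tau)$* if, for all $z\in Z$, all $m$ and all unit vectors $a^1,\dots,a^m$,
$$\pi\{x:|(a^j)^T(x-z)|\le\tau,\ j=1,\dots,m\}\ge e^{-\Lambda}(5/6)^m.\tag{7}$$

**Lemma 5** *Let $\pi$ have order $\Lambda$ for $(Z,\tau)$, and let $P_0=R^n$. For $j=1,\dots,m$, let $c^j$ be the centroid of $\pi$ restricted to $P_{j-1}$, let $g^j\ne0$, and put*
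$$P_j=P_{j-1}\cap\{x:(g^j)^T(x-c^j)\le0\}.$$
*If some $z\in Z$ satisfies $(g^j)^T(c^j-z)\ge\tau\|g^j\|$ for all $j\le m$, then $m\le4\Lambda$.*

*Proof* A half-space containing the centroid of a log-concave probability density has mass at least $1/e$ [15, Lemma 5.12]. Hence $0<\pi(P_m)\le(1-1/e)^m$. On the other hand, $P_m$ contains the set in (7) with $a^j=g^j/\|g^j\|$. The assertion follows because $\ln\frac{5/6}{1-1/e}>\frac14$. □

## 3 The method and its convergence rate

We state the method for a monotone set $T\subset R^n\times R^n$ with a zero $z^*$, given a point $z^0$ and a number $R>0$ with $\|z^0-z^*\|\le R$. A *step at $(x,p)$* is any procedure that returns a pair
$$(s,t)\in T\qquad\text{with}\qquad\|s-x+t+p\|\le\tfrac12\|t+p\|.\tag{8}$$
For $T=T_\beta$, this means finding $u$ such that
$$\|u+\beta F(u)-x+p\|\le\tfrac12\|e(u,\beta)+p\|.\tag{9}$$
Such a point exists because $I+\beta F$ is onto. The vector $-p$ is a prediction of the new residual, and plays the role of $e(u^k,\beta)$ in (1).

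Fix $k=2^\rho$ with an integer $\rho\ge0$, fix $\kappa\in\{1,2\}$, and let $\theta=2^{-8}$. The method has stages $r=0,\dots,\rho$, with parameters
$$k_r=\frac{k}{2^r},\quad\sigma_r=\frac{2R}{32^r\sqrt k},\quad\mu_r=\frac1{20k_r^\kappa},\quad\Delta_r=k_r\mu_r\sigma_r^2,\quad\tau_r=\frac{\theta\sigma_r}{\sqrt{20}}.$$
They satisfy
$$\sum_{i<r}\mu_i\le\mu_r,\quad\sum_r\mu_r\le\frac1{10},\quad\sum_r\mu_r\sigma_r\le\frac{R}{8k^{\kappa+1/2}},\quad\Delta_{r+1}\le\frac\theta2\Delta_r,\quad5\tau_\rho\le\frac{R}{100k^{11/2}}.\tag{10}$$

Stage $r$ has a centre $w^r$, with $w^0=z^0$, and a *shape* $\varphi_r$. The shape is a nonnegative convex function with bounded level sets and a $1$-Lipschitz gradient. Put
$$\psi_r(z)=\mu_r\sigma_r^2\,\varphi_r\Big(\frac{z-w^r}{\sigma_r}\Big),\qquad\Phi_r=\sum_{i\le r}\psi_i,\qquad Z_r=\{z:\psi_r(z)\le\Delta_r\}.$$
The stage produces a point $w^{r+1}\in Z_r$, from which the next shape is built. We shall construct shapes with the following properties, valid for every choice of the points $w^{r+1}\in Z_r$.

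- **(P1)** $\psi_0(z)\le\frac12\mu_0\|z-z^0\|^2+\frac12\Delta_0$ for all $z$.
- **(P2)** If $r<\rho$ and $D_{\psi_r}(z,w^{r+1})\le\theta^2\Delta_r$, then $\psi_{r+1}(z)\le\frac78\Delta_{r+1}$.
- **(P3)** There are measures $\pi_r$, known at the start of stage $r$, of order $\Lambda_r$ for $(Z_r,\tau_r)$, with $\sum_r\Lambda_r\le Ck$.

The following algorithm uses $\kappa=1$. The value $\kappa=2$ is needed in Sect. 4.1.

**Algorithm** For $r=0,\dots,\rho$, set $P=R^n$ and $j=1$, and proceed as follows.

*Step 1.* Let $x^j$ be the centroid of $\pi_r$ restricted to $P$, and let $p^j=\nabla\Phi_r(x^j)$. Take a step at $(x^j,p^j)$, obtaining $(s^j,t^j)$. Put $g^j=t^j+p^j$ and
$$\ell_j(z)=(g^j)^T(z-x^j)+D_{\psi_r}(z,x^j)+\tfrac14\|g^j\|^2.\tag{11}$$

*Step 2.* Let $w$ minimize $\ell=\max_{i\le j}\ell_i$ on $Z_r$. If $\ell(w)\ge-\tau_r^2$, set $w^{r+1}=w$ and end the stage. Otherwise intersect $P$ with $\{x:(g^j)^T(x-x^j)\le0\}$, increase $j$ by one and return to Step 1.

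We now give two families of shapes. In describing $\pi_r$, we use the absolute constant $\eta=\tau_r/(6\sigma_r)<1$ and the coordinates $\zeta=(z-w^r)/(\eta\sigma_r)$. In these coordinates, the set in (7) is $\zeta^0+Q$, where $Q$ is as in Lemma 4 and $\varphi_r(\eta\zeta^0)\le k_r$.

**Family A (the maximum norm).** Let
$$\varphi_r(h)=\sum_{i=1}^n\chi(h_i/b_{r,i}),$$
where $b_{0,i}=1$ and
$$b_{r+1,i}=\max\{1,\ \tfrac12b_{r,i}q_{r,i}^2\},\qquad q_{r,i}=\Big[1+\Big(\frac{w^{r+1}_i-w^r_i}{\sigma_rb_{r,i}}\Big)^2\Big]^{1/2}.\tag{12}$$
Thus a coordinate in which the centre has moved far is regularized more weakly for some later stages.

**Lemma 6** *Family A satisfies (P1)–(P3), and $\|\nabla\psi_r(z)\|_\infty\le\mu_r\sigma_r$ for all $z$.*

*Proof* Since $b_{r,i}\ge1$, each $\varphi_r$ is a shape and the gradient bound holds. Property (P1) follows from $\chi(s)\le s^2/2$.

Let $z$ be as in (P2), and put $h=(z-w^{r+1})/\sigma_r$. Part 2 of Lemma 3 gives $\sum_i\chi(h_i/(b_{r,i}q_{r,i}^2))\le2\theta^2k_r$. By (12) and part 1,
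$$\varphi_{r+1}(32h)\le\sum_i\chi\Big(\frac{64h_i}{b_{r,i}q_{r,i}^2}\Big)\le2\cdot64^2\theta^2k_r=\frac{k_{r+1}}4 .$$
This proves (P2).

Let $\pi_r$ have density proportional to $e^{-\varphi_r(\zeta)}$. Its normalizing constant is $I^n\prod_ib_{r,i}$, where $I=\int e^{-\chi}$. The symmetry of $Q$, the arithmetic–geometric mean inequality and Lemma 3 give
$$\int_Qe^{-\varphi_r(\zeta^0+\zeta)}d\zeta\ge\int_Qe^{-[\varphi_r(\zeta^0+\zeta)+\varphi_r(\zeta^0-\zeta)]/2}d\zeta\ge e^{-k_r/\eta^2}\int_Qe^{-\sum_i\chi(\zeta_i)}d\zeta .$$
By Lemma 4, $\pi_r$ has order $\Lambda_r=k_r/\eta^2+\sum_i\ln b_{r,i}$.

It remains to sum the last term over the stages. Put $x_{r,i}=\log_2b_{r,i}$, $y_{r,i}=2\log_2q_{r,i}$ and $Y_i=\sum_{r<\rho}y_{r,i}$. Then
$$x_{0,i}=0,\qquad x_{r+1,i}=\max\{0,\ x_{r,i}+y_{r,i}-1\}.$$
Thus $x_{r,i}\le Y_i$. Whenever $x_{r+1,i}>0$, a full unit has been subtracted, so this happens for at most $Y_i$ indices $r$. Hence $\sum_rx_{r,i}\le Y_i^2$.

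Since $w^{r+1}\in Z_r$, the last inequality of Lemma 3 gives $\sum_iy_{r,i}^2\le9k_r$. By the triangle inequality,
$$\sum_r\sum_ix_{r,i}\le\sum_iY_i^2\le\Big(\sum_r3\sqrt{k_r}\Big)^2\le105k .$$
This proves (P3). □

**Family B (an arbitrary norm).** Let $\|\cdot\|_X$ be a norm with dual unit ball $K$, and let $\omega=\mathbb E\|G\|_X$. For a nonempty compact convex set $M$, write $S_M(y)=\max_{x\in M}x^Ty$ and $W(M)=\mathbb ES_M(G)$. Define $\varphi_r$ through its convex conjugate:
$$\varphi_r^*(y)=\tfrac12\|y\|^2+\Psi_r(y),\qquad\Psi_r(y)=\mathbb ES_{M_r}(y+G)-W(M_r).$$
Here $M_0=\frac k{2\omega}K$. Given $w^{r+1}$, put $y^r=\nabla\varphi_r((w^{r+1}-w^r)/\sigma_r)$ and
$$A_r=\{x:x^Tv\le\theta^2k_r+D_{\Psi_r}(y^r+v,y^r)\ \ \forall v\in R^n\},\qquad M_{r+1}=32\,[A_r+\theta(M_r-M_r)].$$
The set $A_r$ is compact and convex, and contains zero.

**Lemma 7** *Family B satisfies (P1)–(P3), and $z^*+\sigma_0M_0\subset Z_0$. Moreover, under the hypothesis of (P2),*
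$$\psi_{r+1}(z+\theta(z'-z''))\le\tfrac78\Delta_{r+1},\qquad\forall z',z''\in Z_r.\tag{13}$$

*Proof* The function $\Psi_r$ is smooth and convex. Jensen's inequality and subadditivity give $S_{M_r}-W(M_r)\le\Psi_r\le S_{M_r}$. Taking conjugates, we obtain
$$\tfrac12\mathrm{dist}(h,M_r)^2\le\varphi_r(h)\le\tfrac12\mathrm{dist}(h,M_r)^2+W(M_r).\tag{14}$$
As $\varphi_r^*$ is $1$-strongly convex, $\varphi_r$ is a shape. Since $\nabla S_{M_r}\in M_r$ almost everywhere, Gaussian integration by parts gives
$$\operatorname{tr}\nabla^2\Psi_r(y)=\mathbb E\,[G^T\nabla S_{M_r}(y+G)]\le W(M_r).\tag{15}$$

We claim that $W(M_r)\le k_r/2$. This holds for $r=0$. If it holds for $r$, then (15) and the heat equation give $\mathbb ED_{\Psi_r}(y^r+\lambda G,y^r)\le\lambda^2k_r/4$. Taking $v=2\theta G$ in the definition of $A_r$ yields $W(A_r)\le\theta k_r$. Hence $W(M_{r+1})\le64\theta k_r=k_{r+1}/2$, as claimed.

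Now (P1) and the inclusion $z^*+\sigma_0M_0\subset Z_0$ follow from (14), since $0\in M_0$ and $\|z^*-z^0\|^2/\sigma_0^2\le k/4$.

To prove (13), let $a=(w^{r+1}-w^r)/\sigma_r$. The function $h\mapsto D_{\varphi_r}(a+h,a)$ is the conjugate of
$$v\mapsto\tfrac12\|v\|^2+D_{\Psi_r}(y^r+v,y^r).$$
It is therefore the infimal convolution of the two nonnegative conjugates of these summands, and the infimum is attained. The hypothesis of (P2) thus implies
$$(z-w^{r+1})/\sigma_r\in A_r+\theta\sqrt{2k_r}\,B .$$
By (14), $(z'-z'')/\sigma_r\in M_r-M_r+2\sqrt{2k_r}\,B$. Consequently $[z+\theta(z'-z'')-w^{r+1}]/\sigma_{r+1}$ lies within $\frac38\sqrt{2k_r}$ of $M_{r+1}$. By (14), the value of $\varphi_{r+1}$ there is at most $(\frac9{32}+\frac12)k_{r+1}$. This proves (13), and hence (P2).

Finally, let $\pi_r$ have density proportional to $\exp(-\varphi_r(\eta\zeta)/\eta^2)$. Substitute $\eta\zeta=\nabla\varphi_r^*(y)$, which is a smooth bijective change of variables. By (15), $\det(I+\nabla^2\Psi_r(y))\le e^{k_r/2}$. By (5), $\varphi_r(\eta\zeta)\ge\|y\|^2/2$. So the normalizing constant is at most $e^{k_r/2}\int e^{-\|\zeta\|^2/2}d\zeta$. Also,
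$$\tfrac12[\varphi_r(\eta\zeta^0+\eta\zeta)+\varphi_r(\eta\zeta^0-\eta\zeta)]\le k_r+\tfrac12\eta^2\|\zeta\|^2 .$$
Symmetrizing as in Lemma 6 and using Lemma 4, we find that $\pi_r$ has order $k_r/\eta^2+k_r/2$. This proves (P3). □

To treat both families together, we put $\|\cdot\|_X=\|\cdot\|_\infty$ and $\omega=1$ for Family A.

For the analysis, extend $T$ to a maximal monotone operator. Let $\bar z^{-1}=z^*$ and $\Phi_{-1}=0$. Lemma 2 gives, successively, zeros $\bar z^r$ of $T+\nabla\Phi_r$ with $\psi_r(\bar z^r)\le\psi_r(\bar z^{r-1})$. Call stage $r$ *accurate* if
$$D_{\psi_r}(\bar z^r,w^{r+1})\le\theta^2\Delta_r .$$
If $r=0$, or if stage $r-1$ is accurate, then (P1) and $\Delta_0=4\mu_0R^2$, or (P2), give
$$\psi_r(\bar z^r)\le\psi_r(\bar z^{r-1})\le\tfrac78\Delta_r.\tag{16}$$
The next lemma bounds the total perturbation caused by the regularizers.

**Lemma 8** *Use either family, with $\kappa\in\{1,2\}$, and suppose that all stages are accurate. If $\|t+\nabla\Phi_\rho(\bar z^\rho)\|\le5\tau_\rho$, then*
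$$\|t\|\le Rk^{-\kappa},\qquad\|t\|_X\le\omega Rk^{-\kappa-1/2}.\tag{17}$$

*Proof* Let $\bar p^r=\nabla\Phi_r(\bar z^r)$ and $d=\nabla\Phi_{r-1}(\bar z^r)-\nabla\Phi_{r-1}(\bar z^{r-1})$. Then $\bar p^r-\bar p^{r-1}=d+\nabla\psi_r(\bar z^r)$. By monotonicity of $T$, this vector has a nonpositive inner product with $\bar z^r-\bar z^{r-1}$. Using (5) and (10), we get
$$\|d\|^2/\mu_r\le d^T(\bar z^r-\bar z^{r-1})\le\psi_r(\bar z^{r-1})-\psi_r(\bar z^r).$$
With (5) and (16), this gives $\|d\|^2+\frac12\|\nabla\psi_r(\bar z^r)\|^2\le\mu_r\Delta_r$. Hence $\|\bar p^r-\bar p^{r-1}\|\le\sqrt{3k_r}\,\mu_r\sigma_r$. Summing, we obtain $\|\bar p^\rho\|\le\frac14Rk^{-\kappa}$, and the first bound follows from (10).

For Family A, Lemma 6 gives $\|\bar p^\rho\|_\infty\le\sum_r\mu_r\sigma_r$, so the second bound also follows from (10).

For Family B, put $\bar z=\bar z^\rho$ and
$$v^r=\sum_{i=r}^\rho\nabla\psi_i(\bar z),\qquad E_r=\max_{z\in Z_r}(v^r)^T(z-\bar z).$$
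Monotonicity of $T+\nabla\Phi_{r-1}$ gives
$$(v^r)^T(\bar z^{r-1}-\bar z)\ge0.\tag{18}$$
Let $z\in Z_r$. Convexity gives $\nabla\psi_r(\bar z)^T(z-\bar z)\le\Delta_r$. If $r<\rho$, then $(1-\theta)\bar z^r+\theta z\in Z_{r+1}$ by (13). Together with (18), this yields $\theta(v^{r+1})^T(z-\bar z)\le E_{r+1}$. Therefore $E_\rho\le\Delta_\rho$ and $E_r\le\Delta_r+E_{r+1}/\theta$. By (10), $E_0\le2\Delta_0$.

Now use $v^0=\bar p^\rho$, the inclusion $z^*+\sigma_0M_0\subset Z_0$, and (18) with $r=0$. They give
$$\frac{k\sigma_0}{2\omega}\|\bar p^\rho\|_X\le2\Delta_0,\qquad\text{that is,}\qquad\|\bar p^\rho\|_X\le\tfrac25\omega Rk^{-\kappa-1/2}.$$
Every $a\in K$ satisfies $\omega\ge\mathbb E|a^TG|\ge\|a\|/2$. Hence $\|t+\bar p^\rho\|_X\le10\omega\tau_\rho$, and (10) completes the proof. □

We turn to the work done inside a stage.

**Theorem 1** *Stage $r$ of the Algorithm ends after at most $4\Lambda_r+1$ steps. If $\bar z^r\in Z_r$, then the stage is accurate, and one of its steps satisfies $\|t^j+\nabla\Phi_r(\bar z^r)\|\le5\tau_r$.*

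*Proof* Suppose that the stage has not ended after $j$ steps. Then the point $w\in Z_r$ in Step 2 satisfies
$$(g^i)^T(x^i-w)>\tau_r^2+\tfrac14\|g^i\|^2\ge\tau_r\|g^i\|,\qquad i\le j .$$
In particular $g^i\ne0$. Lemma 5 gives $j\le4\Lambda_r$.

Now fix a step and drop its index. Write $\bar z=\bar z^r$ and $d=p-\nabla\Phi_r(\bar z)$. Monotonicity of $T$ gives $(g-d)^T(s-\bar z)\ge0$, or
$$g^T(x-\bar z)\ge d^T(x-\bar z)+g^T(x-s)-d^T(x-s).$$
By (5) and (10),
$$d^T(x-\bar z)=D_{\Phi_r}(\bar z,x)+D_{\Phi_r}(x,\bar z)\ge D_{\psi_r}(\bar z,x)+5\|d\|^2 .$$
By (8), $g^T(x-s)\ge\frac12\|g\|^2$ and $d^T(x-s)\le\frac32\|d\|\|g\|\le\frac18\|g\|^2+\frac92\|d\|^2$. Combining these inequalities, we obtain
$$\ell_j(\bar z)\le-\tfrac18\|g\|^2-\tfrac12\|d\|^2\le-\tfrac1{10}\|g-d\|^2=-\tfrac1{10}\|t^j+\nabla\Phi_r(\bar z)\|^2 .$$
Each $\ell_j-\psi_r$ is affine, so (6) applies at the end of the stage:
$$-\tau_r^2+D_{\psi_r}(\bar z,w^{r+1})\le\ell(\bar z)\le-\tfrac1{10}\min_j\|t^j+\nabla\Phi_r(\bar z)\|^2 .$$
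Since $\tau_r^2=\theta^2\Delta_r$ for $\kappa=1$, both assertions follow. □

**Theorem 2** *With either family, the Algorithm takes at most $Ck$ steps. Let $(s,t)$ be a pair from the last stage that minimizes $\max\{\|t\|,\sqrt k\|t\|_X/\omega\}$. Then*
$$\|t\|\le R/k,\qquad\|t\|_X\le\omega R/k^{3/2}.$$

*Proof* The step count follows from Theorem 1, (P3) and $\rho+1\le k$. By induction, (16) and Theorem 1 show that every stage is accurate. Theorem 1 for $r=\rho$ and Lemma 8 then provide a pair satisfying both bounds. The selected pair therefore satisfies them too. □

**Corollary 1** *Let $F$ be continuous and monotone, let $\beta,\varepsilon>0$ and $u^0\in R^n$, and put $D=\|u^0-u^*+\beta[F(u^0)-F(u^*)]\|$. A point with $\|e(u,\beta)\|_\infty\le\varepsilon$ can be found by solving at most $C(1+(D/\varepsilon)^{2/3})$ subproblems (9). The value of $D$ need not be known.*

*Proof* Use Family A with $T=T_\beta$ and $z^0=u^0+\beta F(u^0)$. Run the Algorithm for $k=1,2,4,\dots$ with $R=\varepsilon k^{3/2}$, until (2) holds. The proof of the step count does not use $\|z^0-z^*\|\le R$, so each run takes at most $Ck$ steps. By Theorem 2, a run succeeds once $\varepsilon k^{3/2}\ge D$. □

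*Remark 1* In Corollary 1, any convergent inner solver needs only finitely many iterations. Indeed, let $\hat u+\beta F(\hat u)=x-p$. If $e(\hat u,\beta)\ne-p$, then (9) holds near $\hat u$. Otherwise $\|e(\hat u,\beta)\|_\infty=\|p\|_\infty\le\varepsilon/8$, so the final test (2) holds near $\hat u$.

## 4 Implementation details and lower bounds

In this section $F$ is $L$-Lipschitz on $R^n$, and we count its evaluations. The *case $\kappa=1$* is that of a general monotone mapping. In the *case $\kappa=2$*, $F=\nabla f$ for a convex function $f$, and an evaluation returns both $f$ and $F$.

### 4.1 Implementation details

For a Lipschitz mapping, no inner loop is needed.

**Theorem 3** *Let $L$ and $R\ge\|u^0-u^*\|$ be given, and let $N\ge C$. In either case, a deterministic method using at most $N$ evaluations finds $u\in\Omega$ and $v\in F(u)+N_\Omega(u)$ with*
$$\|v\|\le CLR\,N^{-\kappa},\qquad\|v\|_X\le C\omega LR\,N^{-\kappa-1/2}.$$
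*Here one may take $\|\cdot\|_X=\|\cdot\|_\infty$ and $\omega=1$, or any prescribed norm and $\omega=\mathbb E\|G\|_X$. If $\Omega$ is a product of closed intervals, then $|e_i(u,\beta)|\le\beta|v_i|$ for all $i$ and all $\beta>0$.*

*Proof* We have $u=P_\Omega[u-\beta F(u)+\beta v]$. Projection onto a box is nonexpansive in each coordinate, which gives the last assertion. For the rest, it suffices to obtain (17) with $O(k)$ evaluations, and then to take the largest admissible $k=2^\rho$.

*The case $\kappa=1$.* Let $T=(F+N_\Omega)/(3L)$ and $z^0=u^0$. Given $(x,p)$, put
$$s=P_\Omega\Big[x-p-\frac{F(x)}{3L}\Big],\qquad t=x-p-s+\frac{F(s)-F(x)}{3L}.$$
Then $(s,t)\in T$, $\|s-x+t+p\|\le\frac13\|x-s\|$ and $\|t+p\|\ge\frac23\|x-s\|$. So (8) holds at the cost of two evaluations. Apply Theorem 2, and set $u=s$ and $v=3Lt$.

*The case $\kappa=2$.* Dividing $f$ by $L$, assume that $L=1$. Let $T=\nabla f+N_\Omega$, $z^0=u^0$ and $H_r=f+\Phi_r$. Then $\nabla H_r$ is $2$-Lipschitz, and $\bar z^r$ minimizes $H_r$ on $\Omega$. We keep the shapes and measures, and change the work inside a stage.

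Put $\alpha=1/(2k_r)$ and $\delta=\theta^2\Delta_r=2\alpha\tau_r^2$. Stage $r$ maintains a point $y\in\Omega$, which on entry satisfies
$$H_r(y)-H_r(\bar z^r)\le\Delta_r.\tag{19}$$
To obtain (19) for $r=0$, apply $8k$ steps of the accelerated projected gradient method to $f+\frac12\mu_0\|\cdot-u^0\|^2$, starting at $u^0$. The minimizer of this function on $\Omega$ is within $R$ of $u^0$. The error after $m$ steps is at most $4R^2/(m+1)^2$ [2, Theorem 4.4], which here is at most $\frac5{16}\Delta_0$. By (P1), $H_0(y)\le f(u^*)+(\frac18+\frac5{16}+\frac12)\Delta_0$, and (19) follows.

Each stage starts with $P=R^n$. At step $j$, let $c^j$ be the centroid of $\pi_r$ restricted to $P$, and put
$$x^j=(1-\alpha)y+\alpha c^j,\qquad s^j=P_\Omega[x^j-\tfrac12\nabla H_r(x^j)],\qquad g^j=2(x^j-s^j).$$
Define $\ell_j$ by (11). Smoothness gives
$$H_r(x^j)+\nabla H_r(x^j)^T(s^j-x^j)\ge H_r(s^j)-\tfrac14\|g^j\|^2 .$$
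For $z\in\Omega$, the projection inequality gives $\nabla H_r(x^j)^T(z-s^j)\ge(g^j)^T(z-s^j)$. Since $H_r-\psi_r$ is convex, it follows that
$$H_r(z)\ge H_r(s^j)+\ell_j(z),\qquad\forall z\in\Omega.\tag{20}$$
If $H_r(s^j)\le H_r(y)-\alpha\delta/2$, replace $y$ by $s^j$; this is a *descent step*. Otherwise intersect $P$ with $\{x:(g^j)^T(x-c^j)\le0\}$; this is a *cutting step*. Then let $w$ minimize $\ell=\max_{i\le j}[H_r(s^i)+\ell_i]$ on $Z_r$. If $\ell(w)\ge H_r(y)-\delta$, end the stage with $w^{r+1}=w$.

By (19), there are at most $4k_r/\theta^2$ descent steps. Suppose that the stage has not ended. Consider any cutting step $i$ made so far, and let $y^i$ be the value of $y$ at that step. By (20), and because $H_r(y)$ never increases,
$$H_r(s^i)+\ell_i(y^i)\le H_r(y^i),\qquad H_r(s^i)+\ell_i(w)<H_r(y^i)-\delta .$$
Drop the nonnegative terms $D_{\psi_r}$, and add these inequalities with weights $1-\alpha$ and $\alpha$. Since $H_r(s^i)>H_r(y^i)-\alpha\delta/2$, we get
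$$\alpha(g^i)^T(c^i-w)>\alpha^2\tau_r^2+\tfrac14\|g^i\|^2\ge\alpha\tau_r\|g^i\| .$$
By Lemma 5, the stage has at most $4\Lambda_r+1$ cutting steps.

Assume (16), as we may by induction. At the end of the stage, (6) and (20) give
$$H_r(y)-H_r(z)+D_{\psi_r}(z,w^{r+1})\le\delta,\qquad\forall z\in Z_r\cap\Omega.\tag{21}$$
Taking $z=\bar z^r$ shows that the stage is accurate and that $H_r(y)\le H_r(\bar z^r)+\delta$. Therefore
$$\psi_r(y)=H_r(y)-H_{r-1}(y)\le H_r(\bar z^{r-1})+\delta-H_{r-1}(\bar z^{r-1})\le\tfrac78\Delta_r+\delta\le\Delta_r .$$
So (21) also applies with $z=y$. For $r<\rho$, (P2) now gives $\psi_{r+1}(y)\le\frac78\Delta_{r+1}$. Since $\delta=\Delta_{r+1}/128$ and $H_{r+1}\ge H_r$, condition (19) holds at the next stage. By (P3), all stages together use $O(k)$ evaluations.

In the last stage $\delta=\tau_\rho^2$. Put
$$u=P_\Omega[y-\tfrac12\nabla H_\rho(y)],\qquad g=2(y-u),\qquad v=\nabla f(u)+g-\nabla H_\rho(y).$$
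Then $v\in\nabla f(u)+N_\Omega(u)$. Inequality (20), for a step taken from $y$ and with $z=y$, gives $H_\rho(u)\le H_\rho(y)-\frac14\|g\|^2$. Hence $\|g\|\le2\tau_\rho$. By (6), $D_{\Phi_\rho}(u,\bar z^\rho)\le\tau_\rho^2$. Using (5), we conclude that
$$\|v+\nabla\Phi_\rho(\bar z^\rho)\|\le\|g\|+\|\nabla H_\rho(u)-\nabla H_\rho(y)\|+\|\nabla\Phi_\rho(u)-\nabla\Phi_\rho(\bar z^\rho)\|\le5\tau_\rho .$$
Lemma 8 completes the proof. □

### 4.2 Lower bounds

We now take $\Omega=R^n_+$ and $u^0=0$, as in the experiments of [12]. Then $e(u,\beta)=\min\{u,\beta F(u)\}$ componentwise. A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Such a norm is nondecreasing in the modulus of each coordinate. Put
$$\Gamma_X(N)=\max\{\|v\|_X:\|v\|_\infty\le1,\ \|v\|\le\sqrt N\}.$$
For the $\ell_p$ norm with $2\le p\le\infty$ and $N\le n$, this equals $N^{1/p}$.

Let $\mathcal E_\kappa(X,N)$ be the infimum, over deterministic methods using $N$ evaluations, of the worst value of $\|e(u,\beta)\|_X$ at the output. The worst case is taken over all $L$-Lipschitz mappings of case $\kappa$ that have a solution with $\|u^*\|\le R$.

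**Theorem 4** *There are absolute constants $c,C>0$ such that, for $\kappa\in\{1,2\}$, $N\ge C$, $n\ge8(N+1)$ and every symmetric norm on $R^n$,*
$$c\,\beta LR\,\frac{\Gamma_X(N)}{N^{\kappa+1/2}}\le\mathcal E_\kappa(X,N)\le C\beta LR\,\frac{\Gamma_X(N)}{N^{\kappa+1/2}} .$$
*The upper bound is attained by a single output that depends on neither the norm nor $\beta$. The lower bound holds already for affine mappings.*

*Proof* The upper bound is Theorem 3 with Family A. For the lower bound, put $d=N+1$ and $m=4d$.

We first find a subspace on which the norm is large. Let $v$ attain $\Gamma=\Gamma_X(N)$, with $v_1\ge\dots\ge v_n\ge0$. Let $l=\lfloor n/(2m)\rfloor$, so that $2lm\le n\le4lm$. Shorter vectors will be padded with zeros. The first $lm$ coordinates of $v$ form a vector of $X$-norm at least $\Gamma/4$. Put
$$b=(v_1,v_{m+1},\dots,v_{(l-1)m+1}).$$
Then $0<\|b\|^2\le1+N/m\le2$. Up to a permutation, $\mathbf 1_m\otimes b$ dominates the first $lm$ coordinates of $v$. For $y\in R^m$, averaging over the cyclic shifts of $(|y_1|,\dots,|y_m|)$ therefore gives
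$$\|y\otimes b\|_X\ge\frac{\|y\|_1}m\cdot\frac\Gamma4 .$$
Kashin's theorem [9] provides an absolute $c_0>0$ and a subspace of $R^m$ of dimension $m/2$ on which $\|y\|_1\ge c_0\sqrt m\|y\|$. Hence there is a linear isometry $J:R^{2d}\to R^{lm}$ with
$$\|Jx\|_X\ge c_1\Gamma\|x\|/\sqrt d,\qquad\forall x\in R^{2d},\tag{22}$$
where $c_1>0$ is absolute.

Define the isometry $Vx=(Jx,-Jx,0)/\sqrt2\in R^n$. We use the mapping
$$F(u)=VF_0(V^Tu),\qquad F_0(x)=2^{-\kappa}L\,(B_\kappa x-\lambda a^1),\qquad\lambda=R/\sqrt{2d}.$$
Here $a^1,\dots,a^d\in R^{2d}$ are orthonormal, and
$$U=\sum_{j<d}a^{j+1}(a^j)^T,\qquad B_1=I-U,\qquad B_2=2I-U-U^T.$$
This is the classical chain construction; see [18,19]. The mapping $F$ is monotone and $L$-Lipschitz. For $\kappa=2$, it is the gradient of a convex quadratic vanishing at zero. A zero of $F_0$ is
$$x^*=\lambda\sum_ja^j\quad(\kappa=1),\qquad x^*=\lambda\sum_j\Big(1-\frac j{d+1}\Big)a^j\quad(\kappa=2),$$
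and $\|x^*\|\le R/\sqrt2$. Let $u^*=\sqrt2\,((Jx^*)_+,(-Jx^*)_+,0)$. Then $u^*\ge0$, $F(u^*)=0$ and $\|u^*\|\le R$.

Let $x^1,\dots,x^N$ be the images under $V^T$ of the queries, and let $x^d$ be the image of the output. When $x^j$ is announced, choose $a^j$ orthogonal to $x^1,\dots,x^j$ and $a^1,\dots,a^{j-1}$. This is possible because $2j-1<2d$. The answer to query $j$, including the function value when $\kappa=2$, then depends only on $a^1,\dots,a^j$. So all answers agree with the final mapping.

Put $y=\sum_jj^{\kappa-1}a^j$. Then $B_\kappa^Ty$ is a multiple of $a^d$, which is orthogonal to $x^d$. Since $y^Ta^1=1$ and $\|y\|\le d^{\kappa-1/2}$,
$$\|F_0(x^d)\|\ge\frac{|y^TF_0(x^d)|}{\|y\|}=\frac{2^{-\kappa}L\lambda}{\|y\|}\ge\frac{LR}{6d^\kappa}.\tag{23}$$
At the output $u$, each coordinate of $JF_0(x^d)/\sqrt2$ occurs in $F(u)$ with both signs. Since $e(u,\beta)\le\beta F(u)$ componentwise, it follows that
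$$\|e(u,\beta)\|_X\ge\beta\|JF_0(x^d)\|_X/\sqrt2 .$$
Combining this with (22) and (23) proves the lower bound. □

*Remark 2* Let $\Omega=R^n$ with $n\ge N+1$, and let $u^0=0$. Suppose that each query of a method, and its output, lie in the span of the earlier values of $F$. This covers the extragradient and Halpern methods, and the method of [12] when its inner gradient loop starts at the current iterate. Fix the vectors $a^j$ in $R^n$ in advance, with $y$ along a coordinate axis, and take $F=F_0$. Then $x^j\in\mathrm{span}\{a^1,\dots,a^{j-1}\}$, and the computation in (23) gives $\|F(x^d)\|_\infty\ge LR/(6d^\kappa)$. Such methods therefore miss the optimal maximum-norm residual by a factor of order at least $\sqrt N$.

*Remark 3* The factor $\omega$ in Theorem 3 is sharp for the spectral norm on $m\times m$ matrices, where $\omega\le2\sqrt m$. Let $m\le2d\le m^2$ with $d=N+1$. On the matrices supported in $\lceil2d/m\rceil$ fixed rows, the spectral norm is at least $\frac12\sqrt{m/d}$ times the Frobenius norm. Embed $F_0$ isometrically in that subspace, and let $\Omega$ be the whole space. Then (23) gives a lower bound of order $LR\sqrt m\,N^{-\kappa-1/2}$ for deterministic methods.

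## 5 Conclusions

The norm in the stopping criterion changes the complexity of monotone variational inequalities. For Lipschitz monotone complementarity problems in high dimension, the deterministic cost of the maximum-norm test has order $(\beta LR/\varepsilon)^{2/3}$ evaluations, compared with $\beta LR/\varepsilon$ for the Euclidean test. For convex minimization, the exponent falls from $1/2$ to $2/5$. One output attains the optimal order in all symmetric norms.

These are results about information. The absolute constants are large, and each step requires a centroid and an auxiliary convex minimization, whose cost we have not counted. Whether the same rates can be reached with inexpensive iterations remains open.
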